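# A Short Proof of the Sampling Guarantee for Finding Quasi-Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a table of $n$ different tuples on $m$ attributes, and let $0<\epsilon,\delta<1$. Motwani and Xu showed that the greedy key of a uniform sample of $k=\sqrt{2\frac{1-\epsilon}{\epsilon}\,n\ln(2^m/\delta)}$ tuples, drawn without replacement, is a $(1-\epsilon)$-distinct quasi-identifier with probability at least $1-\delta$. Its size is at most $1+2\ln k$ times that of a minimum key. We give a short, self-contained proof with the same constants.

The earlier argument depends on identifying the worst distribution of values. We avoid that step by putting the $j$th copy of every value into layer $j$ and revealing the sample from the top layer down. We also give a short proof that $O(\epsilon^{-1/2}\ln(2^m/\delta))$ sampled tuples suffice for separation ratio $1-\epsilon$.

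## 1 Introduction

A few attributes are often enough to tell apart nearly all the records of a table. Such a set is called a quasi-identifier, and finding a small one shows how cheaply the records could be linked to outside data. In the P3DM'08 proceedings, Motwani and Xu [7] proposed a method for large tables: draw a random sample, and run the greedy key algorithm on the sample alone.

They prove one guarantee for each of two measures of quality. For the separation ratio the algorithm samples independent pairs, and the failure probability is immediate. For the distinct ratio it samples tuples, and the pairs inside the sample are dependent. This second guarantee, [7, Theorem 2.4], is the one that needs a real estimate, and it is the main theorem of this paper.

The estimate bounds the probability that a sample has no repeated value. In [7] this probability is written as an elementary symmetric polynomial in the frequencies of the values. The polynomial is asserted, without proof, to be largest at equal frequencies, and is then evaluated there. The shortest way we know to complete that argument is to allow real frequencies and prove Maclaurin's inequality, for example by repeatedly equalizing two of them.

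Our proof needs no symmetric polynomial, no convexity and no extremal configuration. After one conditioning, the probability is the product that appears in the ordinary birthday problem, with denominators that can only help.

### 1.1 Definitions and Overview of Results

Throughout, the table has $m$ attributes and $n\ge2$ pairwise different tuples, and $0<\epsilon,\delta<1$. We write
$$L=\ln(2^m/\delta),\qquad\text{so that}\qquad e^{-L}=\delta/2^m .$$

The *value* of a tuple on an attribute set $A$ is its projection onto $A$. The set $A$ *separates* two tuples if their values differ, and it is a *key* if it separates every pair. We fix a key $I^*$ of minimum size. The two measures of [7] are as follows.

1. $A$ is an *$\alpha$-distinct quasi-identifier* if it takes at least $\alpha n$ values. Equivalently, it becomes a key once at most $(1-\alpha)n$ tuples are deleted.
2. $A$ is an *$\alpha$-separation quasi-identifier* if it separates at least $\alpha\binom n2$ pairs.

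Samples of tuples are uniform and without replacement unless stated otherwise. Sample sizes are rounded up. If more than $n$ tuples are requested, the whole table is used.

Given $A$, number the tuples of each value $1,2,3,\dots$ in any order. *Layer $j$* consists of the tuples numbered $j$. Table 1 shows an example.

| layer | values | | | |
|---|---|---|---|---|
| 4 | red | | | |
| 3 | red | | | |
| 2 | red | blue | green | |
| 1 | red | blue | green | gray |

**Table 1.** Nine tuples with four values, arranged in layers.

Suppose we draw one tuple from each of layers 4, 2 and 1, in that order. Whatever has been drawn so far also occurs in the next layer. The three values are therefore different with probability $(1-\frac13)(1-\frac24)$. This is at most $(1-\frac14)(1-\frac24)$, the probability for four equally likely values. The general argument is the same.

The contributions are the following.

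1. We prove the distinct-ratio theorem of [7], for the same algorithm, sample size and approximation ratio. The proof also closes a small gap in [7], where the collision bound has $k(k-1)$ in the exponent but the choice of $k$ requires $k^2$. (Sections 2.1 and 2.2)
2. Hildebrant, Le, Ta and Vu [5] showed that $O(m/\sqrt\epsilon)$ tuples suffice for the separation ratio when $\delta=e^{-m}$ and $n\ge Km/\epsilon$ for a large constant $K$. We prove this upper bound in a few lines, for every $\delta$ and without the condition on $n$. The main theorem does not depend on this part. (Section 2.3)

## 2 Finding Minimum Keys

Section 2.1 reduces each guarantee to a statement about one attribute set. Section 2.2 proves the main theorem, and Section 2.3 treats the separation ratio.

### 2.1 The Greedy Algorithm on a Sample

Given a set $P$ of pairs of tuples, the *greedy algorithm* repeatedly picks an attribute that separates the most remaining pairs and discards those pairs. It stops when none remain. The following facts are standard, and we prove them for completeness.

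**LEMMA 2.1.**

*(a) If $P$ is nonempty, the greedy algorithm picks at most $(1+\ln|P|)\,|I^*|$ attributes.*

*(b) Fix a family of attribute sets, called bad, and let $P$ be random. Suppose each bad set separates all pairs of $P$ with probability at most $2e^{-L}$. Then with probability at least $1-\delta$ no bad set separates all pairs of $P$, and so the greedy output is not bad.*

*Proof.* (a) Let $s=|I^*|$. Some attribute of $I^*$ separates at least a $1/s$ fraction of the remaining pairs, so each step multiplies their number by at most $1-1/s\le e^{-1/s}$. If there are $t$ steps, a pair survives the first $t-1$. Hence $1\le|P|e^{-(t-1)/s}$, which gives $t\le1+s\ln|P|$.

(b) A superset separates at least the same pairs, so it suffices to consider the inclusion-maximal bad sets. Fix an attribute $a$. For each $B$ not containing $a$, at most one of $B$ and $B\cup\{a\}$ is a maximal bad set. There are thus at most $2^{m-1}$ of them, and the union bound gives $2^{m-1}\cdot2e^{-L}=\delta$. $\square$

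### 2.2 $(\epsilon,\delta)$-Distinct Minimum Key

The next lemma contains the whole idea.

**LEMMA 2.2.** *Let $A$ take $d$ values, let $1\le k\le d$, and put $\gamma=\frac1d-\frac1n$. The probability $p$ that a sample of $k$ tuples has pairwise different values on $A$ satisfies*
$$p\le e^{-\gamma k(k-1)/2}.$$

*Proof.* First make $k$ independent uniform draws, with replacement, and let $p'$ be the probability that their values are all different. Condition on the layer of each draw. The draws remain independent, and each is uniform in its own layer. Reveal them from the highest layer to the lowest, breaking ties by index.

Suppose the first $i$ values revealed are different. Each of them occurs in the layer of the next draw, because a value with a $j$th copy also has all earlier copies. That layer has at most $d$ tuples, so the next draw repeats a value with probability at least $i/d$. Multiplying, and then averaging over the layers, we obtain
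$$p'\le\prod_{i=0}^{k-1}\Big(1-\frac id\Big).\tag{1}$$

A sample without replacement is the same experiment conditioned on no tuple being drawn twice. This event has probability $\prod_{i<k}(1-i/n)$, and it holds whenever the values are all different. Therefore
$$p\le\prod_{i=0}^{k-1}\frac{1-i/d}{1-i/n}
=\prod_{i=0}^{k-1}\Big(1-\frac{i\gamma}{1-i/n}\Big)
\le\prod_{i=0}^{k-1}e^{-i\gamma}=e^{-\gamma k(k-1)/2}.\qquad\square$$

The algorithm of Motwani and Xu has two steps.

1. Sample $k=\sqrt{\frac{2(1-\epsilon)}{\epsilon}\,nL}$ tuples.
2. Run the greedy algorithm on all pairs of sampled tuples, and output the attributes it picks.

**THEOREM 2.1** ([7, Theorem 2.4]). *With probability at least $1-\delta$, the output is a $(1-\epsilon)$-distinct quasi-identifier. Its size is always at most $(1+2\ln k)\,|I^*|$.*

*Proof.* There are at most $k^2$ pairs, so the size bound follows from Lemma 2.1(a). (If $k=1$, the output is empty.) If the whole table is used, the output is a key and we are done.

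Otherwise, call a set bad if it takes $d<(1-\epsilon)n$ values, and fix a bad set. If $k>d$, it cannot separate all sampled pairs. If $k\le d$, then $\gamma=\frac1d-\frac1n$ satisfies
$$\gamma k\le1\qquad\text{and}\qquad\frac{\gamma k^2}{2}\ge\frac{\epsilon}{(1-\epsilon)n}\cdot\frac{k^2}{2}\ge L .$$
By Lemma 2.2, the set separates all sampled pairs with probability at most
$$e^{\gamma k/2-\gamma k^2/2}\le\sqrt e\,e^{-L}<2e^{-L}.$$
Lemma 2.1(b) completes the proof. $\square$

Rounding costs nothing in the size bound: if the unrounded sample size is $\kappa\ge1$, there are at most $\kappa(\kappa+1)/2\le\kappa^2$ pairs. Since the algorithm is unchanged, it still uses space $mk=O(m\sqrt{mn})$ for constant $\epsilon$ and $\delta$.

### 2.3 $(\epsilon,\delta)$-Separation Minimum Key

In this section a set is bad if it leaves more than an $\epsilon$ fraction of all pairs unseparated. We first record the separation guarantee of [7]. Its proof is already as short as one could wish, and we claim no simplification of it.

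**THEOREM 2.2** ([7, Theorem 2.3]). *Run the greedy algorithm on $k=\log_{1/(1-\epsilon)}(2^m/\delta)$ independent uniform pairs, with $k$ rounded up. With probability at least $1-\delta$, the output is a $(1-\epsilon)$-separation quasi-identifier. Its size is always at most $(1+\ln k)\,|I^*|$.*

*Proof.* A bad set separates all $k$ pairs with probability at most $(1-\epsilon)^k\le e^{-L}$. Apply Lemma 2.1. $\square$

The variant in [5] improves the dependence on $\epsilon$ by sampling tuples. With an explicit constant, it reads as follows.

1. Sample $k=12L/\sqrt\epsilon$ tuples.
2. Run the greedy algorithm on all pairs of sampled tuples.

**THEOREM 2.3.** *With probability at least $1-\delta$, every attribute set that separates all sampled pairs, including the output, is a $(1-\epsilon)$-separation quasi-identifier. The output always has size at most $(1+2\ln k)\,|I^*|$.*

*Proof.* The size bound is Lemma 2.1(a), and we may assume $k<n$. Fix a bad set, and let $p$ be the probability that the sample has no repeated value on it. By Lemma 2.1(b), it suffices to show $p\le2e^{-L}$.

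Let the value $v$ occur $y_v+1$ times. Put $q=k/(2n)$ and $z=q\sqrt{\sum_v y_v(y_v+1)}$. The sum counts ordered unseparated pairs, so it exceeds $\epsilon n(n-1)\ge\epsilon n^2/2$. Hence $z\ge k\sqrt{\epsilon/8}\ge4L>1$. Also $qy_v\le z$ for every $v$.

Form a set $S$ by keeping each tuple independently with probability $q$. The value $v$ occurs at most once in $S$ with probability $(1-q)^{y_v}(1+qy_v)$. We use the bounds
$$\ln(1-q)\le-q-\frac{q^2}2,\qquad \ln(1+u)=u-\int_0^u\frac{t\,dt}{1+t}\le u-\frac{u^2}{2(1+u)}\quad(u\ge0).$$
They show that the logarithm of this probability is at most
$$-\frac{q^2y_v}{2}-\frac{q^2y_v^2}{2(1+qy_v)}\le-\frac{q^2y_v(y_v+1)}{2(1+z)} .$$
Different values are independent, so $S$ has no repeated value with probability at most $e^{-z^2/(2+2z)}\le e^{-z/4}\le e^{-L}$.

On the other hand, $\mathbb E|S|=k/2$, so $|S|\le k$ with probability at least $1/2$ by Markov's inequality. Given $|S|=j\le k$, the set $S$ is distributed as the first $j$ tuples of the sample, so it has no repeated value with probability at least $p$. Thus $p/2\le e^{-L}$. $\square$

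## 3 Related Work

The two problems, the sample-then-greedy method and its analysis by a union bound are due to Motwani and Xu [7]. Lemma 2.2 is their Lemma 2.3, restated in terms of the number of values. Lemma 2.1(a) is the usual analysis of greedy set cover, which goes back to Johnson [6].

Inequality (1) is classical. It says that uniform birthdays make a coincidence least likely, and it is a form of Maclaurin's inequality; see Bloom [2], Munford [8], and Ben-Ari and Conrad [1]. Wong and Yue [9] and Clevenson and Watkins [3] obtain it through majorization. Citing any of these results would cite the only difficult step of Theorem 2.1, so we have proved it directly.

The ingredients of that proof are also known. Splitting a histogram into layers is the discrete layer-cake decomposition, or Khintchine's representation of a monotone distribution as a mixture of uniform ones. The bottom layer already appears in [7, Lemma 3.2], for a different purpose. Counting distinct choices from nested sets, smallest set first, is the standard count of rook placements on a Ferrers board; see Goldman, Joichi and White [4]. We know of no earlier use of this combination to prove (1) or Theorem 2.1, although for so old an inequality it may be folklore.

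The closest later work is that of Hildebrant, Le, Ta and Vu [5]. The algorithm and the order of the bound in Theorem 2.3 are theirs, and they also compare sampling with and without replacement by the ratio used in Lemma 2.2. Their upper bound uses the Karush–Kuhn–Tucker conditions to show that a worst case has at most two different nonzero frequencies, followed by a Chernoff bound and a birthday estimate. We replace those steps with the standard device of keeping tuples independently. They also prove lower bounds, which we do not address.

## 4 Conclusions and Future Work

The distinct-ratio guarantee follows, with its original constants, from one observation: when draws are revealed from the top layer down, every value already seen can be hit again. The remaining steps are the greedy bound and a union bound.

Theorem 2.3 uses a separate argument, and we have not optimized its constant. It would be interesting to derive it from the layers as well.
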